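# Out-of-Distribution Generalization in Kernel Regression under Arbitrary Families of Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

A trained model may be tested on a distribution that is selected after training, possibly by an adversary. Canatar, Bordelon and Pehlevan used the replica method to predict the error of kernel regression on one test distribution fixed in advance. We prove a formula for the worst error over an arbitrary family of test distributions. The family may have any complexity, and its members may be singular or lie outside the training support. The worst-case error is, in law and in mean, that of an explicit Gaussian field determined by the kernel eigensystem. The result is non-asymptotic and applies to bounded kernels with a Lipschitz feature map and to data satisfying a Poincaré inequality. It assumes neither Gaussian features nor any symmetry, and it allows sample sizes up to a stretched exponential of the effective dimension. For a family with one member it gives the replica formula. We also obtain an explicit error formula under adversarial perturbations, and show by example that the fixed-distribution formula alone does not control the worst case.

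## 1 Introduction

The distribution on which a predictor will be used is rarely known during training. A common response is to specify a family of plausible test distributions and evaluate the predictor on the least favorable one. That distribution depends on the training set, so a formula for each fixed test distribution does not determine the resulting error.

Canatar, Bordelon and Pehlevan [1, Proposition 1] gave a formula for the out-of-distribution (OOD) error of kernel regression on a fixed test distribution. Their derivation uses the replica method and treats the features as Gaussian. They left open both a rigorous derivation and an extension to families of test distributions. This paper supplies both, for a broad class of kernels and high-dimensional data.

Rigorous formulas for a fixed shift are known for random feature and linear regression when sample size and dimension are proportional [2, 3]. The in-distribution error is understood for concentrated features [4], for inner-product kernels on the sphere [5], and under general concentration conditions on the eigenfunctions [6]. The closest work is that of Han and Xu [7]. They approximate the law of the linear ridge estimator by a Gaussian sequence model and deduce its weighted $\ell_q$ risks, for designs built from independent coordinates. For worst-case errors of nonlinear models there are $L^\infty$ rates without sharp constants [8], and exact adversarial risks for random features in the proportional regime [9]. We know of no published result that identifies the worst-case error over a general family of shifts.

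Section 2 states the result, and Sections 3–5 develop its consequences. The proof is in the Supplemental Information (SI).

## 2 Worst-Case OOD Generalization Error from a Gaussian Field

### 2.1 Problem setup

Inputs $x_1,\dots,x_P$ are drawn independently from a distribution $p$ on a space $\mathcal X$, with labels $y_i=\bar f(x_i)+\epsilon_i$. Let $K$ be a measurable kernel with a separable reproducing kernel Hilbert space (RKHS). The estimator is
$$\hat f(x)=\sum_i K(x,x_i)\big[(\mathbf K+\lambda I)^{-1}y\big]_i,\qquad \mathbf K_{ij}=K(x_i,x_j).$$

Choose an orthonormal basis $(\psi_\rho)_{\rho\le M}$ of the RKHS, with $M\le\infty$, that diagonalizes the covariance operator:
$$K(x,x')=\sum_\rho\psi_\rho(x)\psi_\rho(x'),\qquad \int\psi_\rho\psi_{\rho'}\,dp=\eta_\rho\mathbf 1_{\rho=\rho'}.$$
Write $\Psi=(\psi_\rho)$ and $\Lambda=\mathrm{diag}(\eta_\rho)$. Modes with $\eta_\rho=0$ are kept, since they matter outside the training support.

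Fix $B\ge2$, $P\ge3$ and $\delta\in[P^{-1/2},1]$. We make three assumptions.

**(A1)** $K(x,x)\le1$ on $\mathcal X$, and $1/B\le\lambda\le B$. The noise variables are i.i.d., centered and independent of the inputs, with variance $\varepsilon^2$ and $\mathbb E e^{\epsilon_i^2/B^2}\le2$.

**(A2)** The target is $\bar f=\sum_\rho\bar w_\rho\psi_\rho$ with $\bar w_\rho=m_\rho+\tau_\rho\xi_\rho$. Here $\sum_\rho m_\rho^2\le B^2$, $0\le\tau_\rho\le B$, and the $\xi_\rho$ are independent standard Gaussians, independent of the inputs and noise.

**(A3)** For every smooth function $F$ of finitely many coordinates,
$$\mathrm{Var}_{x\sim p}\,F(\Psi(x))\le\delta^2\,\mathbb E_{x\sim p}|\nabla F(\Psi(x))|^2 .$$

Taking $\tau=0$ in (A2) gives an arbitrary fixed target in the RKHS ball of radius $B$. Nonzero $\tau$ allows rough targets of infinite RKHS norm. Assumption (A3) can be checked without knowing the eigenfunctions (Section 3.1).

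For a countable family $\mathcal Q$ of probability distributions on $\mathcal X$, put
$$\|f\|_{\mathcal Q}=\sup_{q\in\mathcal Q}\|f\|_{L^2(q)},\qquad E_{\mathcal Q}=\|\hat f-\bar f\|_{\mathcal Q}^2 .$$
The supremum is taken after the training set is drawn. Countability only serves to make it measurable.

### 2.2 Overview of the calculation

Adding one training point changes the estimator by a multiple of one transformed feature vector. It changes the estimator's conditional covariance by a matrix of bounded rank. We expand a smoothed test functional in these changes. The departure from Gaussianity is then carried by moment tensors of the features of order at least three.

The main step bounds these tensors relative to the Gaussian width of an arbitrary seminorm, without a covering argument. The Poincaré inequality makes almost all of their matrix flattenings small. The exceptions occur at orders three and four and are handled by permuting tensor slots.

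Several ingredients come from earlier work. The interpolation and resampling follow Chatterjee's approach to normal approximation [10] and are related to higher-order Stein kernels [11]. Bonis [12] expanded Gaussian-smoothed functions in moment tensors. Kothari and Steinhardt [13] bounded moment tensors through Poincaré inequalities. Iteration of the noncommutative Khintchine inequality goes back to Haagerup and Pisier [14]. Our resolvent computation is the usual leave-one-out argument for concentrated vectors [15].

### 2.3 Main Result

Let $\kappa>0$ solve the first equation below, and define $\gamma$ and $\sigma$ by the other two:
$$\kappa=\lambda+\sum_\rho\frac{\kappa\eta_\rho}{P\eta_\rho+\kappa},\qquad 
\gamma=\sum_\rho\frac{P\eta_\rho^2}{(P\eta_\rho+\kappa)^2},\qquad
\sigma^2=\frac1{1-\gamma}\Big(\varepsilon^2+\kappa^2\sum_\rho\frac{\eta_\rho(m_\rho^2+\tau_\rho^2)}{(P\eta_\rho+\kappa)^2}\Big).$$
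With new independent standard Gaussians $\zeta_\rho$, define the *replica field* and its worst-case error:
$$e^*(x)=\sum_\rho\frac{-\kappa\bar w_\rho+\sigma\sqrt{P\eta_\rho}\,\zeta_\rho}{P\eta_\rho+\kappa}\,\psi_\rho(x),\qquad E^*_{\mathcal Q}=\|e^*\|_{\mathcal Q}^2. \tag{1}$$
Approximation errors are measured against the Gaussian width
$$\omega=\mathbb E\|Z\|_{\mathcal Q},\qquad Z=\sum_\rho\frac{\zeta_\rho\psi_\rho}{\sqrt{P\eta_\rho+\kappa}} .$$

**Proposition 1.** *There is an absolute constant $C$ with the following property. Assume (A1)–(A3) and set*
$$\vartheta=(B\log P)^C\,\delta^{1/6}.$$
*Let $\mathcal Q$ be any countable family of test distributions with $\omega<\infty$.*

*(a) For every 1-Lipschitz function $h:\mathbb R\to\mathbb R$,*
$$\big|\mathbb Eh(\sqrt{E_{\mathcal Q}})-\mathbb Eh(\sqrt{E^*_{\mathcal Q}})\big|\le\vartheta\,\omega,
\qquad\text{and}\qquad
\big|\mathbb EE_{\mathcal Q}-\mathbb EE^*_{\mathcal Q}\big|\le\vartheta\,\omega^2 .$$

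*(b) The averages also agree when the target is held fixed:*
$$\mathbb E\,\big|\mathbb E[E_{\mathcal Q}\mid\bar w]-\mathbb E[E^*_{\mathcal Q}\mid\bar w]\big|\le\sqrt\vartheta\,\omega^2 .$$

*(c) If $\varepsilon\ge1/B$ and all $\tau_\rho\ge1/B$, then $\omega^2\le B^3\,\mathbb EE^*_{\mathcal Q}$. In this case the error is multiplicative, uniformly over all families:*
$$\big|\mathbb EE_{\mathcal Q}-\mathbb EE^*_{\mathcal Q}\big|\le B^3\vartheta\;\mathbb EE^*_{\mathcal Q}.$$

*Remark 1.* The accuracy $\vartheta$ does not depend on $\mathcal Q$, on the rank $M$, or on the decay of the spectrum. No density ratio or covering number appears.

*Remark 2.* For fixed $B$, we have $\vartheta\to0$ whenever $\delta\to0$ and $\log P\le\delta^{-c}$, where $c>0$ is absolute. The sample size need not follow any particular power of the dimension.

*Remark 3.* Gaussian concentration gives $\mathrm{Var}\sqrt{E^*_{\mathcal Q}}=O_B(1)$. In case (c), with $B$ fixed, $\vartheta\to0$ and $\omega\to\infty$, it follows that $E_{\mathcal Q}/\mathbb EE^*_{\mathcal Q}\to1$ in probability. The formula then describes a single training run.

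## 3 Applications to General Kernels and Data

### 3.1 Checking the assumptions

Suppose that $p$, on $\mathbb R^D$, satisfies the Poincaré inequality $\mathrm{Var}_p f\le C_p\,\mathbb E_p|\nabla f|^2$, and that
$$K(x,x)+K(x',x')-2K(x,x')\le L^2|x-x'|^2 .$$
The left side equals $|\Psi(x)-\Psi(x')|^2$. The chain rule therefore gives (A3) with $\delta=\max(L\sqrt{C_p},P^{-1/2})$.

The Gaussian kernel $\exp(-|x-x'|^2/2b^2)$ has $L=1/b$, and Matérn kernels of smoothness greater than one have $L=O(1/b)$. If the data have covariance $\Gamma$, then $C_p=\|\Gamma\|$ in the Gaussian case and $C_p=O(\|\Gamma\|\log D)$ for every log-concave distribution [16]. With the usual bandwidth $b^2=\mathrm{Tr}\,\Gamma$, the quantity $L^2C_p$ is thus at most the inverse effective dimension $\|\Gamma\|/\mathrm{Tr}\,\Gamma$, up to a logarithm. Data produced from Gaussian noise by an $L_0$-Lipschitz generator are also covered, with $C_p\le L_0^2$.

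### 3.2 One test distribution

Take $\mathcal Q=\{\tilde p\}$, and suppose that all $\eta_\rho>0$. In the notation of [1], put $\phi_\rho=\psi_\rho/\sqrt{\eta_\rho}$, $\bar a_\rho=\sqrt{\eta_\rho}\,\bar w_\rho$ and $\mathscr O_{\rho\rho'}=\int\phi_\rho\phi_{\rho'}\,d\tilde p$. Then (1) gives
$$\mathbb E[E^*_{\mathcal Q}\mid\bar w]=\kappa^2\bar a^\top(P\Lambda+\kappa)^{-1}\mathscr O(P\Lambda+\kappa)^{-1}\bar a+\gamma'\sigma^2,
\qquad\gamma'=\sum_\rho\frac{\mathscr O_{\rho\rho}P\eta_\rho^2}{(P\eta_\rho+\kappa)^2}.$$

This is Proposition 1 of [1] in bias–variance form, except that $\sigma^2$ contains $\mathbb E\bar w_\rho^2$ in place of $\bar w_\rho^2$. The weights $\eta_\rho/(P\eta_\rho+\kappa)^2$ are at most $B/P$ and sum to at most $B$. The replacement therefore changes $\sigma^2$ by $O_B(P^{-1/2})$ in $L^2$. Since $\gamma'\le\mathbb E\|Z\|_{\mathcal Q}^2=O(\omega^2)$, part (b) proves the replica formula under (A1)–(A3).

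## 4 Adversarial Perturbations: An Analytically Solvable Family

Let $\mathcal X=\mathbb R^D$. An adversary draws $x$ from an arbitrary distribution $\tilde p$ and moves it by a vector in a set $\mathcal U=-\mathcal U$ contained in the Euclidean ball of radius $B$. Taking suprema over a countable dense subset of $\mathcal U$, define
$$E_{\rm adv}=\int\sup_{u\in\mathcal U}\,(\hat f-\bar f)^2(x+u)\,d\tilde p(x).$$
Suppose that $\Psi$ is $C^2$, with $|\partial_u\Psi|\le B|u|/\sqrt D$ and $|\partial_u\partial_{u'}\Psi|\le B|u||u'|/D$. The kernel $\exp(-|x-x'|^2/2D)$ is an example.

**Corollary 2.** *Under these conditions and (A1)–(A3), with $g(x)=\mathbb E\sup_{u\in\mathcal U}u\cdot\nabla e^*(x)$,*
$$\Big|\mathbb EE_{\rm adv}-\int\mathbb E\big(|e^*(x)|+g(x)\big)^2d\tilde p(x)\Big|\le B^C(\vartheta+D^{-1/2}).$$

*Proof.* Let $\mathcal Q$ consist of the laws of $x+u(x)$, where $u(\cdot)$ takes finitely many values in the dense subset, on sets from a countable generating algebra. Then $E_{\rm adv}=E_{\mathcal Q}$.

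The centered part of $e^*$ has independent coefficients of variance at most $B^C$, and its mean has RKHS norm at most $B$. Fix $x$ and put $R(u)=e^*(x+u)-e^*(x)-u\cdot\nabla e^*(x)$, with the gradient taken in mean square. The bound on second derivatives gives $\|R(u)-R(u')\|_{L^2}\le B^C|u-u'|/D$. The Sudakov–Fernique inequality and Gaussian concentration yield $\mathbb E\sup_uR(u)^2\le B^C/D$.

By symmetry of $\mathcal U$,
$$\sup_u|e^*(x)+u\cdot\nabla e^*(x)|=|e^*(x)|+\sup_uu\cdot\nabla e^*(x).$$
The gradient has second-moment matrix at most $(B^C/D)I$. Hence the last supremum has mean $g(x)\le B^C$ and variance at most $B^C/D$. The same estimates for $Z$ give $\omega\le B^C$. Integrate over $x$ and apply Proposition 1(a). ∎

When $m=0$ the answer is elementary. Put
$$c_\rho=\frac{\kappa^2\tau_\rho^2+\sigma^2P\eta_\rho}{(P\eta_\rho+\kappa)^2},\qquad V(x)=\sum_\rho c_\rho\psi_\rho(x)^2,\qquad V_a(x)=\sum_\rho c_\rho(\partial_a\psi_\rho(x))^2 .$$
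The integrand is $V+2g\sqrt{2V/\pi}+g^2$, and its first term gives the error without an adversary.

- For the Euclidean ball of radius $r$, $g=r(\sum_aV_a)^{1/2}+O_B(D^{-1/2})$.
- For the $\ell_\infty$ ball of radius $r/\sqrt D$, $g=r\sqrt{2/(\pi D)}\sum_a\sqrt{V_a}$.

## 5 Further Results

**Other functionals.** Proposition 3 in the SI compares the error and the replica field through every functional that is Lipschitz for any seminorm. It is stated for finite rank, with constants independent of the rank.

**The fixed-distribution formula does not imply Proposition 1.** Let $p$ be uniform on $P^2$ points. Take $K(x,x')=\mathbf 1_{x=x'}$, $\lambda=1$, $\bar f=0$ and random signs as noise.

A point sampled $n$ times has expected squared error $n/(n+1)^2$. So every fixed test distribution has expected error $(1+o(1))/(4P)$. The replica formula gives the same value, because $\eta_\rho=P^{-2}$, $\kappa\to2$ and $\sigma\to1$.

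Now let $\mathcal Q$ consist of all point masses. With probability at least $1-1/P$ the first training point is sampled only once, and then $E_{\mathcal Q}\ge1/4$. In contrast, $\mathbb EE^*_{\mathcal Q}=O(\log P/P)$, while $\omega^2=O(\log P)$. The worst-case statement therefore needs a hypothesis such as (A3), which fails in this example.

## 6 Discussion

Under a Poincaré inequality, the mean and covariance predicted by the replica method determine the error of kernel regression against any family of shifts. The remaining task for a given family is to evaluate the norm of a Gaussian field.

The result has limits. It does not cover every kernel, target and dataset for which [1] proposes the fixed-distribution formula. In particular, it excludes zero ridge and data with well-separated clusters. The criterion of Section 3.1 does not apply to the Laplace kernel or the ReLU neural tangent kernel, whose feature maps are not Lipschitz. Rough targets are covered as typical draws from (A2). Outside case (c) the guarantee is additive, and we do not claim that the exponent $1/6$ is optimal.

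# Supplemental Information

## SI.1 Calculation of the Worst-Case Generalization Error

### SI.1.1 Problem Formulation

We take $M<\infty$ until the end of SI.1.5. No constant depends on $M$.

The symbol $|\cdot|$ denotes the Euclidean norm of a vector or tensor, and $\|\cdot\|$ the operator norm. The letter $\ell$ denotes $(B\log P)^C$, where the absolute constant $C$ may change from line to line. In $\ell^r$, that constant does not depend on $r$.

An event is *rare* if its probability can be made at most $P^{-J}$, for any absolute $J$, by increasing the exponents in $\ell$. Every quantity discarded on a rare event will have second moment at most $\ell P^C$, with $C$ independent of $J$, apart from a displayed power of the width. By Cauchy–Schwarz, these discards are negligible even after summing over $P$ samples.

Define
$$z(x)=(P\Lambda+\kappa)^{-1/2}\Psi(x),\qquad\Sigma=\mathbb Ezz^\top=\Lambda(P\Lambda+\kappa)^{-1},\qquad\Delta=\lambda(P\Lambda+\kappa)^{-1}.$$
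Since $\mathrm{Tr}\,\Lambda\le1$, we have $\lambda\le\kappa\le\lambda+1$. The definitions give
$$|z|^2\le B,\qquad P\Sigma\preceq I,\qquad\frac\kappa\lambda\Delta+P\Sigma=I,\qquad\gamma=P\,\mathrm{Tr}\,\Sigma^2\le\mathrm{Tr}\,\Sigma=1-\frac\lambda\kappa. \tag{S1}$$
By (A3), $z$ satisfies the Poincaré inequality with constant $B\delta^2$. For fixed matrices $L,L'$ and any random variable $c$, Cauchy–Schwarz gives
$$\big\|P\,\mathbb E[c\,(Lz)(L'z)^\top]\big\|\le\|c\|_\infty\|L\|\|L'\|. \tag{S2}$$

Let $A$ have rows $z(x_i)^\top$, and put $G=(\Delta+A^\top A)^{-1}$. The normal equations give
$$\hat f-\bar f=u\cdot z,\qquad u=G(A^\top\epsilon-S\xi-v), \tag{S3}$$
where $v=\lambda(P\Lambda+\kappa)^{-1/2}m$ and $S=\lambda(P\Lambda+\kappa)^{-1/2}\mathrm{diag}(\tau)$. Thus $|v|,\|S\|\le\ell$.

A superscript $\circ$ means that one sample has been left out. If its feature vector is $z$, then
$$G=G^\circ-\frac{G^\circ zz^\top G^\circ}{1+h},\qquad Gz=\frac{G^\circ z}{1+h},\qquad h=z^\top G^\circ z\ge0. \tag{S4}$$

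**Lemma 1.** *Outside a rare event, $\|G\|,\|A\|\le\ell$. On every event, both are at most $\ell P$. The same holds for $G^\circ$ and $A^\circ$.*

*Proof.* We use the intrinsic-dimension Bernstein inequality [17, Chapter 7]. Let $X_i$ be independent centered symmetric matrices with $\|X_i\|\le R$ and $\sum_i\mathbb EX_i^2\preceq V$. Then, for $t\ge\|V\|^{1/2}+R/3$,
$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le\frac{8\,\mathrm{Tr}\,V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+Rt/3}\Big).$$

Put $a=C\log P+B+1$ and $Y_i=(P\Lambda+a)^{-1/2}\Psi(x_i)$. Apply the inequality to $X_i=Y_iY_i^\top-\mathbb EY_iY_i^\top$, with
$$R=1/a,\qquad V=a^{-1}(P\,\mathbb EY_1Y_1^\top+e_1e_1^\top),\qquad t=1/4.$$
Here $1/a\le\|V\|\le2/a$ and $\mathrm{Tr}\,V/\|V\|\le P+1$. Outside a rare event, with either $P$ or $P-1$ samples, we obtain
$$\tfrac14(P\Lambda+a)\preceq\sum_i\Psi(x_i)\Psi(x_i)^\top+a\preceq2(P\Lambda+a).$$
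Since $\lambda\le\kappa\le a$, this gives $\|G\|\le4a/\lambda$ and $\|A\|^2\le2a/\kappa$. The unconditional bounds follow from $G\preceq\Delta^{-1}$ and $\|A\|^2\le BP$. ∎

### SI.1.2 Expected Resolvent and the Correlation Function

**Lemma 2.** *For every symmetric $H$ with $\|H\|\le1$, in operator norm,*
$$\mathbb EG=\frac\kappa\lambda I+O(\ell\delta),\qquad
\mathbb E[GHG]=\frac{\kappa^2}{\lambda^2}\Big(H+\frac{\mathrm{Tr}(\Sigma H)}{1-\gamma}P\Sigma\Big)+O(\ell\delta).$$

*Proof.* Put $g=z^\top G^\circ HG^\circ z$. On the set where $\|G^\circ\|,\|A^\circ\|\le\ell$ and $|z|^2\le B$, the resolvent identity shows that $h$ and $g$ are $\ell$-Lipschitz functions of all the feature vectors. Extend them to globally Lipschitz functions.

A Poincaré inequality tensorizes with the same constant and implies exponential concentration of Lipschitz functions [18]. Hence, outside a rare event,
$$|h-\bar h|+|g-\bar g|\le\ell\delta,\qquad\bar h=\mathrm{Tr}(\Sigma\,\mathbb EG^\circ),\quad\bar g=\mathrm{Tr}(\Sigma\,\mathbb E[G^\circ HG^\circ]).$$
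By (S2) and (S4), leaving out one sample changes $\mathbb EG$ and $R:=\mathbb E[GHG]$ by $O(\ell/P)$.

Take expectations in $(\Delta+A^\top A)G=I$. Using (S4) and then (S2),
$$I=\Delta\,\mathbb EG+P\,\mathbb E\frac{zz^\top G^\circ}{1+h}=\Big(\Delta+\frac{P\Sigma}{1+\bar h}\Big)\mathbb EG+O(\ell\delta).$$
The matrix in parentheses is at least $I/\ell$. Solve for $\mathbb EG$ and substitute into the formula for $\bar h$. With $\hat\kappa=\lambda(1+\bar h)\in[\lambda,\ell]$, this gives
$$1=\frac\lambda{\hat\kappa}+\mathrm{Tr}\,\Lambda(P\Lambda+\hat\kappa)^{-1}+O(\ell\delta).$$
The number $\kappa$ solves this equation exactly, and both terms decrease in $\hat\kappa$. Therefore $\lambda|\hat\kappa^{-1}-\kappa^{-1}|\le\ell\delta$, so $1+\bar h=\kappa/\lambda+O(\ell\delta)$. The first claim follows from (S1).

Next take expectations in $(\Delta+A^\top A)GHG=HG$:
$$H\,\mathbb EG=\Delta R+P\,\mathbb E\frac{zz^\top G^\circ HG^\circ}{1+h}-P\,\mathbb E\frac{g\,zz^\top G^\circ}{(1+h)^2}
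=\frac\lambda\kappa\big(R-\bar gP\Sigma\big)+O(\ell\delta).$$
Thus $R=(\kappa/\lambda)^2H+\bar gP\Sigma+O(\ell\delta)$. Taking the trace against $\Sigma$ gives
$$(1-\gamma)\bar g=(\kappa/\lambda)^2\,\mathrm{Tr}(\Sigma H)+O(\ell\delta).$$
Since $1-\gamma\ge\lambda/\kappa$, the second claim follows. ∎

### SI.1.3 Moment Tensors in an Arbitrary Seminorm

Let $\mathsf n$ be a seminorm on $\mathbb R^N$, for any $N$. Write $\omega_{\mathsf n}=\mathbb E\,\mathsf n(\zeta)$ for a standard Gaussian vector $\zeta$. We may assume $\omega_{\mathsf n}>0$.

A square matrix of norm at most one is a convex combination of orthogonal matrices. Hence
$$\mathbb E\,\mathsf n(Q\zeta)\le\|Q\|\,\omega_{\mathsf n},\qquad\mathsf n(y)\le2|y|\,\omega_{\mathsf n}. \tag{S5}$$
The second bound follows by taking $Q=ye_1^\top$. The first extends to rectangular $Q$ on replacing it by $(QQ^\top)^{1/2}$.

Fix a function $\varphi$ with $|\varphi(y)-\varphi(y')|\le\mathsf n(y-y')$, and put $\varphi_s(y)=\mathbb E\varphi(y+s\zeta)$. Then $|\varphi_s-\varphi|\le s\omega_{\mathsf n}$. For a tensor $T$ of order $r\ge2$, define
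$$[T]=\sup_{y,\;s>0}\frac{s^{r-1}}{\omega_{\mathsf n}}\big|\langle\nabla^r\varphi_s(y),T\rangle\big| .$$
This is a seminorm. It is invariant under permutations of the slots of $T$, because derivatives commute.

Write $\zeta=(\zeta^2+\dots+\zeta^r)/\sqrt{r-1}$ with independent standard Gaussian vectors $\zeta^j$. Integrating by parts once in each gives
$$\langle\nabla^r\varphi_s(y),T\rangle=\Big(\frac{\sqrt{r-1}}s\Big)^{r-1}\mathbb E\big[\nabla\varphi(y+s\zeta)\cdot T(\cdot,\zeta^2,\dots,\zeta^r)\big].$$
Use $|\nabla\varphi\cdot y'|\le\mathsf n(y')$ and apply (S5) to $\zeta^2$. We get
$$[T]\le r^{r/2}\,\mathbb E\|T(\cdot,\cdot,\zeta^3,\dots,\zeta^r)\|\le r^{r/2}|T|. \tag{S6}$$
In particular, the Taylor series of $\varphi_s$ converges to it everywhere, uniformly for bounded increments.

A *flattening* of $T$ is the matrix obtained by dividing its slots into a row group and a column group. Call it *admissible* if it separates slots 1 and 2.

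The noncommutative Khintchine inequality [19, Section 9.8] concerns a Gaussian matrix series $\sum_a\zeta_aQ_a$. For $k\ge2$, it bounds the $L^k$ norm of the Schatten $k$-norm of this series by $C\sqrt k$ times the larger Schatten $k$-norm of the row and column concatenations of the $Q_a$. Applying it $r-2$ times gives
$$\mathbb E\|T(\cdot,\cdot,\zeta^3,\dots,\zeta^r)\|\le(C\sqrt k)^{r-2}\max_{F\text{ admissible}}\|F\|_{S_k}.$$
Take $k=2\log P$ and use $\|F\|_{S_k}\le\|F\|^{1-2/k}|T|^{2/k}$. Suppose that $|T|\le P\ell^r$ and that all admissible flattenings have norm at most $\beta$, where $\beta\ge P^{-r}$. Then
$$[T]\le\ell^rr^{r/2}\beta. \tag{S7}$$

**Lemma 3.** *Let $a_r$ and $b_r$ be the largest $L^2$ norm and the largest standard deviation of $\langle H,z^{\otimes r}\rangle$ over $|H|=1$. Then*
$$a_r\le\sqrt{B/P}\,(3Br\delta)^{\lfloor(r-1)/2\rfloor},\qquad b_2\le2\delta\sqrt{B/P}.$$

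*Proof.* By (S1), $a_1\le P^{-1/2}$. We may take $H$ symmetric. Its slices $H_j$ satisfy
$$\sum_j\mathbb E\langle H_j,z^{\otimes(r-1)}\rangle^2\le a_{r-1}^2.$$
Cauchy–Schwarz and the Poincaré inequality therefore give, respectively,
$$a_r\le\sqrt B\,a_{r-1},\qquad b_r\le\sqrt B\,\delta r\,a_{r-1}.$$

Also $|\mathrm{Cov}(z^{\otimes(r-1)},z)|^2\le b_{r-1}^2\,\mathrm{Tr}\,\Sigma\le b_{r-1}^2$. It follows that $|\mathbb Ez^{\otimes r}|\le b_{r-1}+a_{r-1}a_1$. Since $a_1\le\delta$, for $r\ge3$ we have
$$a_r\le b_r+b_{r-1}+\delta a_{r-1}\le3Br\delta\,a_{r-2}.$$
Induction from $a_1,a_2\le\sqrt{B/P}$ completes the proof. ∎

**Lemma 4.** *Let $r\ge3$. Let $y_j=L_jz$ for fixed $N\times M$ matrices with $\|L_j\|\le1$. Let $c$ be any random variable with $|c|\le1$, possibly dependent on $z$. Then*
$$T=P\,\mathbb E[c\,y_1\otimes\dots\otimes y_r]\qquad\text{satisfies}\qquad[T]\le\ell^r\,r!\,\delta^{r/6}.$$

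*Proof.* Clearly $|T|\le PB^{r/2}$. By Cauchy–Schwarz, a flattening with groups of sizes $j$ and $r-j$ has norm at most $Pa_ja_{r-j}$.

*Orders $r\ge5$.* Lemma 3 bounds this norm by $\ell^rr^{r/2}\delta^{\lfloor(r-3)/2\rfloor}$. Since $\lfloor(r-3)/2\rfloor\ge r/6$ and $r^r\le e^rr!$, the claim follows from (S7).

*Orders $r=3,4$.* For $j=1,2$, define a tensor $T_j=\Sigma_j\otimes Q_j$ as follows. The matrix $\Sigma_j=\mathbb E[y_j\otimes y_3]$ occupies slots $j$ and $3$. The remaining slots hold
$$Q_j=P\,\mathbb E\Big[c\bigotimes_{l\notin\{j,3\}}y_l\Big].$$
We have $\|\Sigma_j\|\le1/P$, $|\Sigma_j|\le P^{-1/2}$ and $|Q_j|\le Pa_{r-2}\le\sqrt{BP}$. When $r=4$, (S2) also gives $\|Q_j\|\le1$.

Any flattening of $T_j$ that does not have $\{j,3\}$ as a group splits one of the two factors. Its norm is therefore at most $\sqrt{B/P}\le\ell\delta$.

Consider the admissible flattenings of $T_0=T-T_1-T_2$.

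- Suppose one group is $\{j,3\}$. Subtracting $T_j$ centers $y_j\otimes y_3$, so this flattening of $T-T_j$ has norm at most $Pb_2a_{r-2}\le\ell\delta$. The other subtracted tensor contributes at most $\ell\delta$.
- Otherwise $r=4$ and one group is a single slot. The flattening of $T$ then has norm at most $Pa_1a_3\le\ell\delta$. Each subtracted tensor again contributes at most $\ell\delta$.

By (S7), $[T_0]\le\ell\delta$. To bound $[T_j]$, permute its slots so that $\Sigma_j$ occupies the first two. Then (S6) gives $[T_j]\le C\|\Sigma_j\||Q_j|\le\ell\delta$. Hence $[T]\le\ell\delta\le\ell\delta^{r/6}$. ∎

For matrix-valued variables, write $\mathrm{Cov}(X,Y)=\mathbb E\langle X-\mathbb EX,Y\rangle$.

**Lemma 5.** *Let $d=c\,Lz$ and $Y=c'\,L'z\otimes L''z$. Suppose that the random scalars $c,c'$ and the norms of the fixed matrices are bounded by $\ell_1=(B\log P)^{C_1}$. There is $C_2$, depending only on $C_1$, such that for $s=(B\log P)^{C_2}\delta^{1/6}$ and every $y$,*
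$$P\,\Big|\mathbb E\Big[\varphi_s(y+d)-\varphi_s(y)-\nabla\varphi_s(y)\cdot d-\tfrac12d^\top\nabla^2\varphi_s(y)\,d\Big]\Big|\le s\,\omega_{\mathsf n}, \tag{S8}$$
$$P\,\big|\mathrm{Cov}\big(Y,\nabla^2\varphi_s(y+d)\big)\big|\le s\,\omega_{\mathsf n}. \tag{S9}$$

*Proof.* By Taylor expansion and Lemma 4, the left side of (S8) is at most
$$s\,\omega_{\mathsf n}\sum_{r\ge3}(\ell\delta^{1/6}/s)^r.$$

For (S9), expansion gives
$$P\,\mathrm{Cov}\big(Y,\nabla^2\varphi_s(y+d)\big)=\sum_{j\ge1}\frac1{j!}\Big\langle\nabla^{j+2}\varphi_s(y),\;P\,\mathbb E[Y\otimes d^{\otimes j}]-P\,\mathbb EY\otimes\mathbb Ed^{\otimes j}\Big\rangle .$$
Put $r=j+2$. Lemma 4 applies to the first tensor. For the second, (S2) gives $\|P\,\mathbb EY\|\le\ell$, and $|\mathbb Ed^{\otimes j}|\le\ell^ja_j$. By (S6), Lemma 3 and $P^{-1/2}\le\delta$, its seminorm is at most
$$\ell^rr^r\delta^{\lfloor(j+1)/2\rfloor}\le\ell^rr!\,\delta^{r/6}.$$
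The series is thus bounded by $2s\,\omega_{\mathsf n}\sum_{r\ge3}r^2(\ell\delta^{1/6}/s)^r$. Choosing $s\ge10\,\ell\delta^{1/6}$ proves both claims. ∎

### SI.1.4 Gaussian Approximation

**Proposition 3.** *Assume (A1) and (A3). Let $S$ be any $M\times M$ matrix with $\|S\|\le\ell$. Let $\xi,\zeta$ be independent standard Gaussian vectors, independent of the inputs and noise. Put*
$$U=G(A^\top\epsilon-S\xi),\qquad U_*=-\frac\kappa\lambda S\xi+\sigma_S(P\Sigma)^{1/2}\zeta,\qquad\sigma_S^2=\frac{\varepsilon^2+(\kappa/\lambda)^2\,\mathrm{Tr}(\Sigma SS^\top)}{1-\gamma}.$$
*For every seminorm $\mathsf n$ on $\mathbb R^{2M}$ and every $\varphi$ that is 1-Lipschitz for $\mathsf n$,*
$$|\mathbb E\varphi(U,\xi)-\mathbb E\varphi(U_*,\xi)|\le\ell\,\delta^{1/6}\,\omega_{\mathsf n}.$$

*Proof.* Choose $s$ as in Lemma 5. Replacing $\varphi$ by $\varphi_s$ costs at most $2s\omega_{\mathsf n}$. When sample $i$ is left out, (S4) gives
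$$(U,\xi)=(U^\circ,\xi)+d,\qquad d=c\,(G^\circ z,0),\qquad c=\frac{\epsilon_i-z\cdot U^\circ}{1+h}. \tag{S10}$$
Given all inputs, $c$ is sub-Gaussian. By Lemma 1, its parameter is at most $\ell$ outside a rare event, and always at most $\ell P^C$. Consequently $|c|\le\ell$ outside a rare event, and $\mathbb E|d|^4\le\ell P^C$.

*Step 1: replacing the noise.* Replace the $\epsilon_i$ one at a time by Gaussians of variance $\varepsilon^2$. The bounds above hold for all intermediate noise vectors. At replacement $i$, expand $\varphi_s$ around $(U^\circ,\xi)$. The terms of order at most two are polynomials of degree at most two in $\epsilon_i$, so their expectations do not change.

By (S5) and (S6), the Taylor remainder is always at most $C\omega_{\mathsf n}(|d|+|d|^2/s)$. In the remainder, we may therefore discard the event $\|G^\circ\|>\ell$ and replace $c$ by $c\mathbf 1_{|c|\le\ell}$. Conditionally on $\xi$ and the other samples, (S8) then bounds its expectation by $s\omega_{\mathsf n}/P$. The total cost is $O(s\omega_{\mathsf n})$. From now on the noise is Gaussian.

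*Step 2: the average covariance.* Given the inputs, $W=(U,\xi)$ is a centered Gaussian vector with covariance
$$\mathcal C=\begin{pmatrix}\varepsilon^2(G-G\Delta G)+GSS^\top G&-GS\\-S^\top G&I\end{pmatrix}.$$
By Lemma 2 and (S1),
$$\mathbb E[G-G\Delta G]=\frac\kappa\lambda\Big(1-\frac{\mathrm{Tr}\,\Sigma-\gamma}{1-\gamma}\Big)P\Sigma+O(\ell\delta)=\frac{P\Sigma}{1-\gamma}+O(\ell\delta).$$
Applying Lemma 2 to the other terms gives $\|\mathbb E\mathcal C-\mathcal C_*\|\le\ell\delta$, where $\mathcal C_*$ is the covariance of $(U_*,\xi)$.

Let $W_*\sim N(0,\mathcal C_*)$ be independent of everything else, and put $X_t=\sqrt t\,W+\sqrt{1-t}\,W_*$. Conditional Gaussian integration by parts gives
$$\frac d{dt}\mathbb E\varphi_s(X_t)=\tfrac12\,\mathbb E\langle\mathbb E\mathcal C-\mathcal C_*,\nabla^2\varphi_s(X_t)\rangle+\tfrac12\,\mathrm{Cov}\big(\mathcal C,\nabla^2\varphi_s(X_t)\big).$$
By (S6), the first term is at most $\ell\delta\,\omega_{\mathsf n}/s$ in absolute value.

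*Step 3: fluctuations of the covariance.* Let $x'_1,\dots,x'_P$ be new independent inputs. Let $\mathcal C^{(i)}$ be $\mathcal C$ evaluated at $(x_1,\dots,x_i,x'_{i+1},\dots,x'_P)$. Since $\mathcal C^{(0)}$ is independent of $X_t$, telescoping gives
$$\mathrm{Cov}\big(\mathcal C,\nabla^2\varphi_s(X_t)\big)=\sum_{i=1}^P\mathbb E\,\mathrm{Cov}_{x_i}\big(\mathcal C^{(i)},\nabla^2\varphi_s(X_t)\big).$$
In each covariance on the right, all variables other than $x_i$ are held fixed.

We always have $\|\mathcal C^{(i)}\|\le\ell P^C$, and (S6) gives $|\langle Q,\nabla^2\varphi_s\rangle|\le2\|Q\|\omega_{\mathsf n}/s$ for every matrix $Q$. We may thus discard the event that either of the two leave-one-out resolvents has norm above $\ell$. This event does not depend on $x_i$. We may also truncate $c$ in (S10) at $\ell$.

Now $X_t=y+\sqrt t\,d$ with $y$ fixed. The matrix $\mathcal C^{(i)}$ is a polynomial of degree two in its resolvent. By (S4), it equals a fixed matrix plus a bounded number of terms $c'L'z\otimes L''z$ with $|c'|,\|L'\|,\|L''\|\le\ell$. Indeed, for symmetric $H$, $b=G^\circ z$ and $\alpha=(1+h)^{-1}$,
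$$GHG=G^\circ HG^\circ-\alpha\,b(G^\circ Hb)^\top-\alpha\,(G^\circ Hb)b^\top+\alpha^2(b^\top Hb)\,bb^\top .$$
By (S9), each summand is $O(s\omega_{\mathsf n}/P)$. Sum over $i$ and integrate over $t$. The total error is $O(s+\ell\delta/s)\,\omega_{\mathsf n}\le\ell\delta^{1/6}\omega_{\mathsf n}$. ∎

### SI.1.5 Generalization Error

We now prove Proposition 1. Put $\mathsf q(y)=\|y\cdot z\|_{\mathcal Q}$, so that $\mathbb E\,\mathsf q(\zeta)=\omega$. With $u,S,v$ as in (S3),
$$E_{\mathcal Q}=\mathsf q(u)^2,\qquad E^*_{\mathcal Q}=\mathsf q(u_*)^2,\qquad u_*=-\frac\kappa\lambda(S\xi+v)+\sigma(P\Sigma)^{1/2}\zeta .$$

*The deterministic part of the target.* Apply Proposition 3 with zero noise and with $ve_1^\top$ in place of $S$. Take
$$\varphi(y,\xi)=\mathsf n(y,\xi)=\mathsf q\big(y+(\kappa/\lambda)\xi_1v\big).$$
By (S5), $\omega_{\mathsf n}\le\ell\omega$. The variance parameter in this application is at most $\ell/P$. Since $\varphi(U,\xi)=|\xi_1|\,\mathsf q((G-\kappa/\lambda)v)$, we obtain
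$$\mathbb E\,\mathsf q\big((G-\kappa/\lambda)v\big)\le\ell\delta^{1/6}\omega .$$

Return to the original $S$ and noise. We have $0\le\sigma^2-\sigma_S^2\le\ell/P$, so $|\sigma-\sigma_S|\le\ell\delta$. Let $\mathsf q'$ be any seminorm with $\mathbb E\,\mathsf q'(\zeta)\le\ell\omega$. Combining these estimates with Proposition 3 gives
$$|\mathbb E\Phi(u,\xi)-\mathbb E\Phi(u_*,\xi)|\le\ell\delta^{1/6}\omega \tag{S11}$$
for every $\Phi$ that is 1-Lipschitz for $(y,\xi)\mapsto\mathsf q(y)+\mathsf q'(\xi)$.

*Part (a).* The first inequality is (S11) with $\Phi=h\circ\mathsf q$.

For the second we truncate. Symmetrization, the contraction principle and Gaussian concentration [20], together with (S5), give for a fixed matrix $Q$ and $k\ge2$
$$\|\mathsf q(Q\epsilon)\|_{L^k}\le C\sqrt k\,\big\|\max_i|\epsilon_i|\big\|_{L^k}\|Q\|\,\omega,\qquad\|\mathsf q(Q\xi)\|_{L^k}\le C\sqrt k\,\|Q\|\,\omega .$$
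Apply these conditionally on the inputs, with $k=4$ and with $k$ of order $\log P$, and use Lemma 1. Both $\mathsf q(u)$ and $\mathsf q(u_*)$ have fourth moment at most $\ell P^C\omega^4$. For a suitable $t=\ell\omega$, both are at most $t$ outside a rare event.

Replacing $\mathsf q^2$ by $\chi=\min(\mathsf q,t)^2$ therefore costs at most $\ell\delta\omega^2$ in $L^1$. The function $\chi$ is $2t$-Lipschitz for $\mathsf q$, so (S11) completes part (a).

*Part (b).* Put $F(\xi)=\mathbb E[\chi(u)\mid\xi]-\mathbb E[\chi(u_*)\mid\xi]$. Then $|F|\le t^2$, and $F$ is $2t$-Lipschitz for the seminorm
$$\mathsf q'(\xi)=\mathbb E_G\,\mathsf q(GS\xi)+(\kappa/\lambda)\,\mathsf q(S\xi).$$
By (S5) and Lemma 1, $\mathbb E\,\mathsf q'(\zeta)\le\ell\omega$. The product $F(\xi)\chi(y)$ is $2t^3$-Lipschitz for $\mathsf q+\mathsf q'$. Hence (S11) yields
$$\mathbb EF^2=\mathbb E[F(\xi)\chi(u)]-\mathbb E[F(\xi)\chi(u_*)]\le\ell\delta^{1/6}\omega^4 .$$
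Take square roots and add the truncation error. Both fields depend on $\xi$ only through $\bar w$, so this proves (b).

*Part (c).* The coordinates of $u_*$ are independent Gaussians with variances
$$\frac{\kappa^2\tau_\rho^2+\sigma^2P\eta_\rho}{P\eta_\rho+\kappa}\ge\min(\kappa\tau_\rho^2,\varepsilon^2)\ge B^{-3}.$$
Symmetry and (S5) give $\mathbb E\,\mathsf q(u_*)\ge\mathbb E\,\mathsf q(u_*-\mathbb Eu_*)\ge B^{-3/2}\omega$. Thus $\omega^2\le B^3\,\mathbb EE^*_{\mathcal Q}$, and the multiplicative bound follows from (a).

*Infinite rank.* Truncate the kernel and the target to their first $M$ modes. Assumptions (A1)–(A3) hold with the same constants. As $M\to\infty$, the kernels converge pointwise and boundedly, the labels converge in $L^2$, and $\kappa,\gamma,\sigma$ converge. The regularized inverse Gram matrices have norm at most $B$.

For each $q$, the three fields $\hat f-\bar f$, $e^*$ and $Z$ therefore converge in $L^2(\mathbb P\otimes q)$. All the inequalities pass to the limit when $\mathcal Q$ is finite.

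A countable family is an increasing union of finite ones, each of width at most $\omega$. Along this union, (S5) and Gaussian concentration bound $\mathbb EE^*_{\mathcal Q}$ by $\ell\omega^2$, and part (a) then bounds $\mathbb EE_{\mathcal Q}$. Monotone convergence gives convergence of both errors in $L^1$, which completes the proof. ∎
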